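\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Canonical Parameter Space and the Points of Steepness\\ of the Truncated Multivariate Normal Distributions}
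\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines the canonical parameter space of the exponential family generated by the normal distributions truncated to an orthant, or to any polyhedron, and finds every boundary point at which the family is steep. Both questions are settled by one index $\alpha$, which for the orthant is computed from the nonnegative kernels of the principal submatrices of the quadratic parameter. A parameter defines a probability distribution if and only if $\alpha\ge1$, and the family is steep at a boundary point if and only if $\alpha\le2$. We find the exact order of the gradient of the cumulant-generating function along every segment from the interior to the boundary. We also show that the members of finite index have tails asymptotic to $cR^{-\alpha}(\log R)^{m-1}$, for an explicit integer $m$. These results sharpen the non-steepness theorem of Levine, Richards, and Su, and correct their description of the parameter space. Finally, for the orthant it is shown that, with more observations than dimensions, the maximum likelihood estimator almost surely exists and has exponentially decaying tails.
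\end{abstract}

\section{Introduction}\label{sec_intro}

Normal distributions restricted to an orthant are standard models for multivariate data subject to one-sided constraints. They appear in regression and simultaneous equations \cite{Amemiya}, in the analysis of truncated samples \cite{Cohen}, and in graphical models for nonnegative data \cite{YDS}. Their densities are proportional to $\exp(\theta'x-x'\Theta x)$. The full exponential family that they generate consists of all integrable functions of this form, suitably normalized, and it is the subject of this article.

Likelihood inference in an exponential family depends on the boundary of the canonical parameter space \cite{Barndorff,Brown}. If the family is steep, the maximum likelihood estimator, when it exists, is an interior point and solves the score equations. Otherwise the estimator can lie at a boundary point where steepness fails, so one needs to know which points these are.

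In dimension one the answer is due to del Castillo \cite{delCastillo}; see also Hegde and Dahiya \cite{Hegde}. The full family is obtained by adjoining the exponential distributions, and these are exactly the points of non-steepness. Levine, Richards, and Su \cite{LRS} proved that the family is non-steep in every dimension $d$, by showing that the gradient of the cumulant-generating function stays bounded along sequences tending to a product of exponential distributions. Those products form a $d$-dimensional subset of a boundary of dimension $\frac12d(d+3)-1$. They also described the parameter space as a union of $d+1$ sets on which $\Theta$ is positive semidefinite, $d-1$ of them being defined by the convergence of an integral. For $d\ge2$ that description omits an open set of parameters; see Remark \ref{rem_space}.

Several parts of the true parameter space are known. Yu, Drton, and Shojaie \cite{YDS} showed that strict copositivity of $\Theta$ suffices for integrability. The distributions with exponential conditionals \cite{ArnoldStrauss,Besag} are members for which $\Theta$ has zero diagonal. Newton polyhedra give convergence criteria and volume asymptotics for general polynomials, under non-degeneracy hypotheses that restrict cancellation among monomials \cite{HaTran,Kim,NilssonPassare}; a related power-counting criterion on the orthant is \cite[Lemma 4.1]{Posterior}. When $\Theta$ and $-\theta$ have nonnegative entries there is no cancellation, and our criterion reduces to a counting condition of that type. The analogous finiteness problem for nonnegative forms on $\R^d$ was studied by Kozhasov and Lasserre \cite{KL}, who settled the binary and the generic cases. We know of no earlier criterion that covers all copositive matrices, whose zeros may fill a non-convex union of cones of different dimensions.

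In Section \ref{sec_space} we attach to each parameter an index $\alpha$, and our first main result is that the canonical parameter space is the set $\{\alpha\ge1\}$. We also obtain the tail behavior of every member of the family. For $d\ge3$ some members have power-law tails, and the exponent is then the integer $\alpha$.

Our second main result, in Section \ref{sec_steep}, is that the family is steep at a boundary point if and only if $\alpha\le2$ there. We further show that the gradient follows one of six explicit laws as the boundary is approached along a segment.

Section \ref{sec_mle} concerns maximum likelihood estimation. We characterize the estimator, whether or not it is an interior point, and prove that it almost surely avoids the heavy-tailed members. In Section \ref{sec_poly} the results of Sections \ref{sec_space} and \ref{sec_steep} are extended to arbitrary polyhedra, which allows untruncated and doubly truncated components. Section \ref{sec_conclusions} lists some remaining problems, and all proofs are collected in Section \ref{sec_proofs}.

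\section{The canonical parameter space of the family $\cP_\cD$}\label{sec_space}

Until Section \ref{sec_poly}, the truncation region is $P=\R^d_+$, the closed nonnegative orthant. Any one-sided truncation of all components is brought to this form by translations and reflections. Let $\cS^{d\times d}$ be the space of symmetric $d\times d$ matrices. For $\omega=(\theta,\Theta)\in\R^d\times\cS^{d\times d}$, put
\begin{equation}\label{eq_L}
q_\omega(x)=x'\Theta x-\theta'x,\qquad L(\omega)=\int_Pe^{-q_\omega(x)}\dd x,\qquad K(\omega)=\log L(\omega).
\end{equation}
The \emph{canonical parameter space} is the convex set $\cD=\{\omega:L(\omega)<\infty\}$, and we denote its interior by $\Omega$. The family $\cP_\cD$ consists of the densities $e^{-q_\omega}/L(\omega)$ on $P$, for $\omega\in\cD$; it is \emph{regular} if $\cD=\Omega$. We write $\mathbb{P}_\omega$ and $\E_\omega$ for probability and expectation when $X$ has this density. The truncated normal distribution with location $\mu$ and dispersion $\Sigma$ corresponds to $\omega=(\Sigma^{-1}\mu,\frac12\Sigma^{-1})$.

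A matrix $\Theta$ is \emph{copositive} if $u'\Theta u\ge0$ for all $u\in\R^d_+$. A \emph{zero} of $\Theta$ is a non-zero $u\in\R_+^d$ with $u'\Theta u=0$, and a copositive matrix without zeros is \emph{strictly copositive}. We call $\omega$ \emph{admissible} if $\Theta$ is copositive and $\theta'u\le0$ for every zero $u$ of $\Theta$.

For $J\subseteq\{1,\ldots,d\}$, define the polyhedral cone
\begin{equation}\label{eq_ZJ}
Z_J=\big\{u\in\R^d_+:\ u_i=0\text{ for }i\notin J,\ \ (\Theta u)_i=0\text{ for }i\in J,\ \ \theta'u=0\big\},
\end{equation}
and the integer $\kappa(J)=d-|J|-\dim Z_J$. Call $J$ \emph{flat} if $Z_J\ne\{0\}$. The \emph{index} of an admissible $\omega$ is
\begin{equation}\label{eq_alpha}
\alpha(\omega)=\min\{\kappa(J):J\text{ is flat}\},
\end{equation}
with $\min\emptyset=+\infty$. If $\omega$ is not admissible, we set $\alpha(\omega)=-\infty$. When the index is finite, the \emph{multiplicity} $m(\omega)$ is the largest $m$ for which there are flat sets satisfying
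\[
J_1\supsetneq\cdots\supsetneq J_m,\qquad Z_{J_1}\subseteq\cdots\subseteq Z_{J_m},\qquad \kappa(J_1)=\cdots=\kappa(J_m)=\alpha(\omega).
\]

\begin{theorem}\label{thm_space}
The canonical parameter space is $\cD=\{\omega:\alpha(\omega)\ge1\}$. That is, $L(\theta,\Theta)<\infty$ if and only if the following three conditions hold:
\begin{enumerate}
\item[(i)] $\Theta$ is copositive;
\item[(ii)] $\theta'u\le0$ for every zero $u$ of $\Theta$;
\item[(iii)] $|J|+\dim Z_J<d$ for every $J$ with $Z_J\ne\{0\}$.
\end{enumerate}
Moreover, $\omega\in\Omega$ if and only if $\Theta$ is strictly copositive, and $\omega\in\cl(\Omega)$ if and only if $\Theta$ is copositive.
\end{theorem}

The index is also the exponent of the tail of the distribution.

\begin{theorem}\label{thm_tails}
Let $\omega\in\cD$, and write $\alpha=\alpha(\omega)$.
\begin{enumerate}
\item[(i)] If $\alpha=+\infty$, then $\E_\omega e^{c\|X\|}<\infty$ for some $c>0$.
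\item[(ii)] If $\alpha<\infty$ and $m=m(\omega)$, then there is a constant $c_\omega\in(0,\infty)$ such that
\[
\mathbb{P}_\omega(\|X\|>R)\sim c_\omega R^{-\alpha}(\log R)^{m-1},\qquad R\to\infty.
\]
In particular, for $s>0$, the moment $\E_\omega\|X\|^s$ is finite if and only if $s<\alpha$.
\item[(iii)] A pair $(\alpha,m)$ of positive integers occurs in (ii) for some $\omega\in\cD$ if and only if $\alpha+2m\le d$.
\end{enumerate}
\end{theorem}

Both theorems are proved in subsection \ref{sub_space}.

\begin{remark}\label{rem_space}
(i) A zero $u$ of a copositive matrix minimizes the quadratic form on $\R^d_+$. Hence
\begin{equation}\label{eq_zero}
(\Theta u)_i\ge0\text{ for all }i,\qquad(\Theta u)_i=0\text{ whenever }u_i>0.
\end{equation}
If also $\theta'u=0$, then the support of $u$ is flat. Conversely, each non-zero element of $Z_J$ is a zero orthogonal to $\theta$. Thus $\alpha(\omega)=+\infty$ exactly when $\Theta$ is copositive and $\theta'u<0$ for all its zeros. By Theorem \ref{thm_tails}(iii), these parameters exhaust $\cD$ if and only if $d\le2$. For $d=1$ we recover the space found in \cite{delCastillo}.

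(ii) According to \cite[Theorem 2.1]{LRS}, $L(\omega)=\infty$ unless $\Theta$ is positive semidefinite. This fails for $d\ge2$. The matrix with diagonal entries $1$ and off-diagonal entries $2$ has the eigenvalue $-1$, yet $x'\Theta x\ge\|x\|^2$ on $\R^d_+$. The argument in \cite{LRS} integrates over the part of the orthant spanned by eigenvectors with negative eigenvalues, which may be only the origin. The non-steepness theorem of \cite{LRS} is not affected.

(iii) If $\Theta$ is positive semidefinite, then its zeros lie in its kernel, and a zero orthogonal to $\theta$ makes $\{1,\ldots,d\}$ flat, with $\kappa<0$. So in this case $\omega\in\cD$ if and only if $\theta'u<0$ for all non-zero $u\in\R^d_+\cap\ker\Theta$, and then $\alpha(\omega)=+\infty$. This identifies the sets defined in \cite{LRS} by the convergence of integrals.
\end{remark}

\section{Steepness properties of the family $\cP_\cD$}\label{sec_steep}

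We give the parameters the inner product $\langle\omega_1,\omega_2\rangle=\theta_1'\theta_2+\tr(\Theta_1\Theta_2)$ and the associated norm. On $\Omega$ the function $K$ is smooth, with
\begin{equation}\label{eq_grad}
\nabla K(\omega)=\big(\E_\omega X,\,-\E_\omega XX'\big).
\end{equation}
The family is \emph{steep at} $\omega_0\in\partial\Omega$ if $\|\nabla K(\omega)\|\to\infty$ as $\omega\to\omega_0$ within $\Omega$, and is \emph{steep} if this holds at all points of $\partial\Omega$. By Theorem \ref{thm_space}, $\partial\Omega$ consists of the pairs $(\theta,\Theta)$ in which $\Theta$ is copositive and has a zero. We write $f\asymp g$ if $f/g$ is eventually bounded above and below by positive constants.

\begin{theorem}\label{thm_steep}
Let $\omega_0\in\partial\Omega$ have index $\alpha$ and, if $\alpha$ is finite, multiplicity $m$. Then $\cP_\cD$ is steep at $\omega_0$ if and only if $\alpha\le2$. Moreover, for each $\omega_1\in\Omega$, as $\epsilon\downarrow0$,
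\begin{equation}\label{eq_rates}
\big\|\nabla K\big((1-\epsilon)\omega_0+\epsilon\omega_1\big)\big\|\asymp
\begin{cases}
\epsilon^{-2},&\alpha=-\infty,\\
\epsilon^{-1},&-\infty<\alpha\le-1,\\
\epsilon^{-1}/\log(1/\epsilon),&\alpha=0,\\
\epsilon^{-1/2}[\log(1/\epsilon)]^{m-1},&\alpha=1,\\
[\log(1/\epsilon)]^{m},&\alpha=2,\\
1,&3\le\alpha\le+\infty.
\end{cases}
\end{equation}
\end{theorem}

The proof is in subsection \ref{sub_steep}.

The parameters $(\theta,0)$ with all $\theta_i<0$ have index $+\infty$, so Theorem \ref{thm_steep} contains \cite[Theorem 3.1]{LRS}. By Remark \ref{rem_space}(i) and compactness of the unit sphere, the boundary points of index $+\infty$ form a relatively open subset of $\partial\Omega$. By Theorem \ref{thm_tails}(iii), there are further points of non-steepness if and only if $d\ge5$. Likewise, the family is steep at some point of $\cD\cap\partial\Omega$ if and only if $d\ge3$.

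As an illustration, let $d\ge3$ and
\[
q_\omega(x)=(x_1-x_2)^2+(1+x_1+x_2)(x_3+\cdots+x_d).
\]
The only flat set is $J=\{1,2\}$, and $Z_J$ is a ray, so $\alpha=d-3$ and $m=1$. This boundary point lies outside $\cD$ for $d=3$. It lies in $\cD$ and is a point of steepness for $d=4,5$, and it is a point of non-steepness for $d\ge6$.

\section{Maximum likelihood estimation}\label{sec_mle}

Let $x_1,\ldots,x_n$ be observations with positive coordinates, and put $T_1=n^{-1}\sum_jx_j$ and $T_2=n^{-1}\sum_jx_jx_j'$. Up to the factor $n$, the log-likelihood function is
\[
\ell(\omega)=\theta'T_1-\tr(\Theta T_2)-K(\omega).
\]
One may maximize $\ell$ over all of $\cD$, or only over the parameters with $\Theta$ positive semidefinite. To treat both problems, let $\cK$ be the copositive cone or the positive semidefinite cone, and let $\cD_\cK=\cD\cap(\R^d\times\cK)$. The dual cone $\cK^*$ consists of the finite sums of matrices $uu'$, where $u\in\R^d_+$ in the first case and $u\in\R^d$ in the second.

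\begin{theorem}\label{thm_mle}
\begin{enumerate}
\item[(i)] The function $\ell$ attains its maximum on $\cD_\cK$ if and only if the observations do not lie in an affine hyperplane. The maximizer is then unique.
\item[(ii)] A point $\omega\in\cD_\cK$ is the maximizer if and only if $\alpha(\omega)\ge3$ and
\begin{equation}\label{eq_kkt}
\E_\omega X=T_1,\qquad N:=T_2-\E_\omega XX'\in\cK^*,\qquad\tr(\Theta N)=0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
(i) Theorem \ref{thm_mle} is an application of standard convex duality; compare \cite[Chapter 9]{Barndorff} and the work of Junk \cite{Junk} and Hauck, Levermore, and Tits \cite{HLT} on maximum entropy problems. The preceding sections supply the cone and the list of boundary parameters that can occur. Part (i) supplies the existence that is assumed in the uniqueness theorem of \cite[Section 4]{LRS}.

(ii) Suppose that the observations do not lie in a hyperplane, and take $\cK$ to be the positive semidefinite cone. If $\Theta$ is positive definite, then \eqref{eq_kkt} forces $N=0$ and becomes the system of score equations for $(\mu,\Sigma)$. Hence the score equations have a solution with $\Sigma$ positive definite if and only if no parameter with singular $\Theta$, as described in Remark \ref{rem_space}(iii), satisfies \eqref{eq_kkt}. For $d=1$ this is del Castillo's condition $T_2<2T_1^2$.
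\end{remark}

Theorem \ref{thm_mle} permits the estimator to have finite index when $d\ge5$. The next result shows that this has probability zero, even if the data are drawn from a heavy-tailed member of $\cP_\cD$.

\begin{theorem}\label{thm_light}
Suppose that $n>d$ and that $(x_1,\ldots,x_n)$ has a joint density on $(\R^d_+)^n$. Then, with probability one, the maximizer $\widehat\omega$ of $\ell$ on $\cD$ exists and $\alpha(\widehat\omega)=+\infty$.
\end{theorem}

Theorems \ref{thm_mle} and \ref{thm_light} are proved in subsection \ref{sub_mle}.

\section{The case of polyhedral truncation}\label{sec_poly}

Now let $P\subseteq\R^d$ be any closed convex polyhedron with non-empty interior, and define $L$, $K$, $\cD$, $\Omega$, and $\cP_\cD$ as before, starting from \eqref{eq_L}. Faces are always taken to be non-empty, and $P$ is a face of itself. The recession cone of a polyhedron $F$ is $\rec F=\{u:x+su\in F\text{ for all }x\in F,\ s\ge0\}$.

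Let $q$ be a polynomial of degree at most two. For each face $F$ of $P$, define
\begin{equation}\label{eq_ZF}
\begin{aligned}
Z(F)&=\{u\in\rec F:\ q(x+su)=q(x)\text{ for all }x\in F,\ s\ge0\},\\
\kappa(F)&=\dim P-\dim F-\dim Z(F).
\end{aligned}
\end{equation}
The condition on $u\in\rec F$ says that $u'\nabla q$ vanishes on $F$, so $Z(F)$ is a polyhedral cone. Call $F$ \emph{flat} if $Z(F)\ne\{0\}$. Write $F\prec F'$ if $F\supsetneq F'$ and $Z(F)\subseteq Z(F')$. A \emph{chain of length} $m$ is a sequence $F_1\prec\cdots\prec F_m$.

Take $q=q_\omega$. If $q$ is unbounded below on $P$, put $\alpha(\omega)=-\infty$. Otherwise let $\alpha(\omega)$ be the minimum of $\kappa$ over the flat faces, or $+\infty$ if there are none. For finite $\alpha(\omega)$, let $m(\omega)$ be the greatest length of a chain of flat faces on which $\kappa=\alpha(\omega)$. We check in subsection \ref{sub_space} that for the orthant these definitions agree with the earlier ones.

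\begin{theorem}\label{thm_poly}
Let $P$ be a closed convex polyhedron with non-empty interior.
\begin{enumerate}
\item[(i)] $\cD=\{\omega:\alpha(\omega)\ge1\}$. Further, $\omega\in\Omega$ if and only if $u'\Theta u>0$ for all non-zero $u\in\rec P$, and $\omega\in\cl(\Omega)$ if and only if $u'\Theta u\ge0$ for all $u\in\rec P$.
\item[(ii)] Theorem \ref{thm_tails}(i),(ii) and Theorem \ref{thm_steep} hold for $P$ without change.
\item[(iii)] The following are equivalent: $\cP_\cD$ is regular; $\cP_\cD$ is steep; $\rec P$ is a linear subspace.
\end{enumerate}
\end{theorem}

In particular, when each component is untruncated, singly truncated, or doubly truncated, the family is steep if and only if no component is singly truncated. This includes the non-steepness result of \cite[Section 5]{LRS}. Parts (i) and (ii) are proved in subsections \ref{sub_space} and \ref{sub_steep}, and part (iii) in subsection \ref{sub_poly}.

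\section{Concluding remarks}\label{sec_conclusions}

For every polyhedral truncation region, the index $\alpha$ decides membership of the parameter space, the existence of moments, and steepness at each boundary point. Together with the multiplicity, it gives the order of the tails and of the gradient of $K$.

Three problems remain. We have no formula for the constant $c_\omega$ in Theorem \ref{thm_tails}. The criterion in Section \ref{sec_mle} for solvability of the score equations is exact, but for $d\ge2$ it involves moments of boundary models and is not an explicit inequality in $T_1$ and $T_2$. Finally, curved truncation regions call for a different index: the part of $\{x_2\ge x_1^2\}$ within distance $R$ of the origin has area of order $R^{3/2}$, so the exponents are no longer integers.

\section{Proofs}\label{sec_proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line, and $B(z,r)$ is a closed Euclidean ball. For a non-empty polyhedron $G$, we write $\lambda_G$ for Lebesgue measure on its affine hull, with unit mass if $G$ is a point. Recall that $G=G_0+\rec G$ for some polytope $G_0$, and that $\rec(\pi G)=\pi(\rec G)$ for every linear map $\pi$. We use two further classical results.
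\begin{itemize}
\item \emph{Eaves' theorem} \cite{Eaves}. A quadratic polynomial that is unbounded below on a polyhedron is unbounded below on some half-line in that polyhedron.
\item \emph{Hoffman's bound} \cite{Hoffman}. Let an affine function $g$ be nonnegative on a polyhedron $Q$, and let $G=\{y\in Q:g(y)=0\}$ be non-empty. Then there is $h>0$ with $g(y)\ge h\dist(y,G)$ for all $y\in Q$.
\end{itemize}

\subsection{An estimate for integrals over polyhedra}\label{sub_estimate}

\begin{lemma}\label{lem_ball}
If $G$ is a polyhedron of dimension $k\ge0$, then $\lambda_G(G\cap B(z,r))\ge cr^k$ for all $z\in G$ and $0<r\le1$, where $c$ depends only on $G$.
\end{lemma}

\begin{proof}
Write $G=G_0+\rec G$, enlarging the polytope $G_0$ inside $G$ so that it has dimension $k$. Let $z=z_0+v$ with $z_0\in G_0$ and $v\in\rec G$, and let $\rho=r/(1+\operatorname{diam}G_0)$. The set $z+\rho(G_0-z_0)$ lies in $G_0+v\subseteq G$ and in $B(z,r)$, and its measure is $\rho^k\lambda_G(G_0)$.
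\end{proof}

For a non-empty collection $\cB$ of faces, put
\[
\phi_\cB(R)=R^{-a}(\log R)^{b-1},
\]
where $a$ is the minimum of $\kappa$ on $\cB$, and $b$ is the greatest length of a chain in $\cB$ on which $\kappa=a$. As $R\to\infty$, we have $\phi_\cB(cR)\asymp\phi_\cB(R)$, and $\phi_\cB=O(\phi_{\cB'})$ whenever $\cB\subseteq\cB'$.

\begin{proposition}\label{prop_main}
Let $P$ be a polyhedron with non-empty interior in a Euclidean space of dimension $p\ge0$, and let $q$ be a polynomial of degree at most two that is bounded below on $P$. Let $\cA$ be the collection of all faces of $P$, and $\cF$ the collection of flat faces. As $R\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] The integral of $e^{-q}$ over $P\cap\{R\le\|x\|\le2R\}$ is $\asymp\phi_\cF(R)$ if $\cF\ne\emptyset$, and is $O(e^{-cR})$ if $\cF=\emptyset$.
\item[(b)] The integral of $e^{-q}$ over $P\cap B(0,R)$ is $\asymp\phi_\cA(R)$.
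\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $p$, the case $p=0$ being trivial. Let $p\ge1$, write $P=\{x:a_i'x\ge b_i,\ i\in I\}$ with $I$ finite, and let $\Theta$ be the matrix of the quadratic part of $q$.

\medskip\noindent\emph{Step 1: (a) implies (b).}
Let $\alpha$ and $m$ be the index and multiplicity. Summing (a) over dyadic shells shows that the integral in (b) has order $1$ if $\alpha>0$, order $(\log R)^m$ if $\alpha=0$, and order $R^{-\alpha}(\log R)^{m-1}$ if $\alpha<0$.

We compare this with $\phi_\cA$. A non-flat face has $\kappa\ge0$, with equality only for the face $P$. So if $\alpha<0$, then $\phi_\cA=\phi_\cF$. If $\alpha\ge0$, then $P$ is not flat, since otherwise $\kappa(P)<0$. Thus $\kappa(P)=0$ and $P\prec F$ for all other faces $F$. It follows that $\phi_\cA=(\log R)^m$ if $\alpha=0$, and $\phi_\cA=1$ if $\alpha>0$. This proves (b), given (a).

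\medskip\noindent\emph{Step 2: Localization.}
For a unit vector $u$ and $\delta\in(0,\frac12]$, define
\[
\Gamma_u=\{tu+y:\ t>0,\ y\perp u,\ \|y\|<\delta t\},\qquad\cF_u=\{F\in\cA:u\in Z(F)\}.
\]
Let $I_u(R)$ be the integral of $e^{-q}$ over $P\cap\Gamma_u\cap\{R\le\|x\|\le2R\}$. We shall prove that, for each $u$, there is a choice of $\delta$ for which
\begin{equation}\label{eq_local}
I_u(R)=O(e^{-cR})\ \text{ if }\cF_u=\emptyset,\qquad I_u(R)\asymp\phi_{\cF_u}(R)\ \text{ if }\cF_u\ne\emptyset.
\end{equation}
This implies (a). Indeed, finitely many of the open cones $\Gamma_u$ cover the unit sphere, and $\cF_u\subseteq\cF$, which gives the upper bound. For the lower bound, take a longest chain $F_1\prec\cdots\prec F_m$ of flat faces with $\kappa=\alpha$, and a unit vector $u\in Z(F_1)$. The whole chain lies in $\cF_u$, so $\phi_{\cF_u}=\phi_\cF$.

\medskip\noindent\emph{Step 3: Directions that contribute little.}
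If $u\notin\rec P$, then $a_i'u<0$ for some $i$, and $P\cap\Gamma_u$ is bounded for small $\delta$. If $u'\Theta u>0$, then $q(x)\ge c\|x\|^2-C$ on $\Gamma_u$ for small $\delta$. In both cases $\cF_u=\emptyset$ and \eqref{eq_local} holds. Since $q$ is bounded below on $P$, we may therefore assume that $u\in\rec P$ and $u'\Theta u=0$.

The affine function $g(x)=u'\nabla q(x)$ then satisfies
\begin{equation}\label{eq_linear}
q(x+su)=q(x)+sg(x),\qquad g(x+su)=g(x)
\end{equation}
for all $x$ and all real $s$. Again because $q$ is bounded below, $g\ge0$ on $P$.

Let $\pi$ be the orthogonal projection onto $u^\perp$, let $I_0=\{i:a_i'u=0\}$, and put
\[
Q=\{y\in u^\perp:a_i'y\ge b_i,\ i\in I_0\}.
\]
Since $a_i'u>0$ for $i\notin I_0$, there are $\delta_0,t_0>0$ such that
\begin{equation}\label{eq_cyl}
tu+y\in P\iff y\in Q,\qquad\text{whenever }t\ge t_0,\ y\perp u,\ \|y\|\le\delta_0t.
\end{equation}
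In particular $Q=\pi P$, so $\dim Q=p-1$ and $g\ge0$ on $Q$. From now on we take $\delta\le\delta_0/2$. Let
\[
G=\{y\in Q:g(y)=0\}.
\]
By \eqref{eq_linear}, $\cF_u$ consists of the faces $F$ such that $u\in\rec F$ and $g$ vanishes on $F$.

Suppose that $G=\emptyset$. Then $\cF_u=\emptyset$. Also $g\ge c$ on $Q$, because an affine function that is bounded below on a polyhedron attains its infimum. If $tu+y\in P\cap\Gamma_u$ and $t\ge2t_0$, then $\frac12tu+y\in P$ by \eqref{eq_cyl}, and so
\[
q(tu+y)=q(\tfrac12tu+y)+\tfrac12tg(y)\ge\inf_Pq+\tfrac12ct.
\]
This gives \eqref{eq_local}.

\medskip\noindent\emph{Step 4: Reduction of the dimension.}
Suppose now that $G\ne\emptyset$, and let $k=\dim G\le p-1$. Each $z\in G$ is $\pi x$ for some $x\in P$ with $g(x)=0$, and then $q(z)=q(x)$. Hence $q$ is bounded below on $G$. Let $\cA_G$ be the collection of faces of $G$, and let $Z_G$ and $\kappa_G$ be defined by \eqref{eq_ZF} with $G$ in place of $P$. Apply the induction hypothesis (b) in the affine hull of $G$. A change of origin alters radii by a bounded amount, so
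\begin{equation}\label{eq_V}
V(r):=\int_{G\cap B(0,r)}e^{-q}\dd\lambda_G\asymp\phi_{\cA_G}(r),\qquad r\to\infty.
\end{equation}

Let $h$ be the constant in Hoffman's bound for $g$ on $Q$. Choose $M>0$ such that, for all $y$ and $z$,
\[
|q(y)-q(z)|\le M(1+\|y\|+\|z\|)\|y-z\|,\qquad|g(y)-g(z)|\le M\|y-z\|.
\]
Fix $\delta=\min\{1/2,\ \delta_0/2,\ h/(6M)\}$, and define
\[
H(t)=\int_{Q\cap\{\|y\|<\delta t\}}e^{-q(tu+y)}\dd\lambda_Q(y).
\]
We claim that, for all large $t$,
\begin{equation}\label{eq_H}
c\,t^{k+1-p}\,V(\delta t/2)\le H(t)\le C\,t^{k+1-p}\,V(3\delta t).
\end{equation}

For the upper bound, fix $z_*\in G$. Let $y\in Q$ with $\|y\|<\delta t$, let $y^*$ be the point of $G$ nearest to $y$, and let $z\in G\cap B(y^*,1/t)$. Since $\|y^*-z_*\|\le\|y-z_*\|$, we have $1+\|y\|+\|z\|\le3\delta t$ once $t$ exceeds a constant independent of $y$ and $z$. Therefore
\[
q(y)\ge q(z)-\tfrac12ht\|y-z\|,\qquad tg(y)\ge ht\|y-y^*\|\ge ht\|y-z\|-h.
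\]
Adding these and using \eqref{eq_linear}, we obtain $q(tu+y)\ge q(z)+\frac12ht\|y-z\|-h$. The set of such $z$ has measure at least $ct^{-k}$ by Lemma \ref{lem_ball}. Averaging over it gives
\[
e^{-q(tu+y)}\le Ct^k\int_{G\cap B(0,3\delta t)}e^{-q(z)}e^{-ht\|y-z\|/2}\dd\lambda_G(z).
\]
The integral of $e^{-ht\|y-z\|/2}$ over $y\in u^\perp$ is a constant multiple of $t^{1-p}$, so the upper bound follows from Tonelli's theorem.

For the lower bound, let $W$ be the set of $(y,z)\in Q\times G$ with $\|z\|\le\delta t/2$ and $\|y-z\|\le1/t$. For large $t$, each such pair satisfies $\|y\|<\delta t$ and
\[
q(tu+y)=q(y)+t\,[g(y)-g(z)]\le q(z)+3M\delta+M.
\]
For fixed $z$, the corresponding section of $W$ has measure at least $ct^{1-p}$, by Lemma \ref{lem_ball} applied to $Q$. For fixed $y$, the section has measure at most $Ct^{-k}$. Hence
\[
ct^{1-p}V(\delta t/2)\le\iint_We^{-q(z)}\dd\lambda_Q\dd\lambda_G\le C\iint_We^{-q(tu+y)}\dd\lambda_Q\dd\lambda_G\le Ct^{-k}H(t),
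\]
which proves \eqref{eq_H}.

On $\Gamma_u$ we have $t\le\|tu+y\|\le3t/2$. So, by \eqref{eq_cyl}, for large $R$,
\[
\int_R^{4R/3}H(t)\dd t\le I_u(R)\le\int_{2R/3}^{2R}H(t)\dd t.
\]
Together with \eqref{eq_V} and \eqref{eq_H}, this yields
\begin{equation}\label{eq_reduced}
I_u(R)\asymp R^{k+2-p}\phi_{\cA_G}(R).
\end{equation}

\medskip\noindent\emph{Step 5: Identification of the faces.}
The faces of $P$ whose recession cone contains $u$ are the non-empty sets obtained by imposing equality in some of the constraints indexed by $I_0$. The faces of $Q$ arise from the same equalities. Thus $F\mapsto\pi F$ is a bijection between these two collections, with inverse given by $F=P\cap\pi^{-1}(\pi F)$, and both maps preserve inclusion. Since $g\circ\pi=g$ and $G$ is a face of $Q$, this restricts to a bijection from $\cF_u$ onto $\cA_G$.

Let $F\in\cF_u$. Then $q\circ\pi=q$ on $F$, and $\rec(\pi F)=\pi(\rec F)$. For $v\in\rec F$, $x\in F$, and $s\ge0$, we have $q(\pi x+s\pi v)=q(x+sv)$. Hence $Z_G(\pi F)=\pi Z(F)$. Because $u\in Z(F)\subseteq\rec F$, the projection lowers both $\dim F$ and $\dim Z(F)$ by one. Therefore
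\begin{equation}\label{eq_kappa}
\kappa_G(\pi F)=k-(\dim F-1)-(\dim Z(F)-1)=\kappa(F)+k+2-p.
\end{equation}

It remains to compare chains. Let $F\supsetneq F'$ belong to $\cF_u$. If $Z(F)\subseteq Z(F')$, then clearly $\pi Z(F)\subseteq\pi Z(F')$. Conversely, assume the latter inclusion and let $v\in Z(F)$. Then $v=w+su$ for some $w\in Z(F')$ and real $s$, so $v$ is parallel to the affine hull of $F'$. As $v\in\rec P$, and $F'$ is the intersection of $P$ with its affine hull, we get $v\in\rec F'$. Since $F'\subseteq F$, it follows that $v\in Z(F')$.

So the bijection preserves $\prec$ in both directions. By \eqref{eq_kappa}, the right-hand side of \eqref{eq_reduced} equals $\phi_{\cF_u}(R)$. This proves \eqref{eq_local} and completes the induction.
\end{proof}

\subsection{Proofs for Section \ref{sec_space}}\label{sub_space}

\begin{proof}[Proof of Theorems \ref{thm_poly}(i) and \ref{thm_space}]
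Let $P$ be an arbitrary polyhedron with non-empty interior. For $x\in P$, the function $q_\omega$ varies by at most a constant on $B(x,(1+\|x\|)^{-1})$. By Lemma \ref{lem_ball},
\begin{equation}\label{eq_point}
L(\omega)\ge c\,(1+\|x\|)^{-d}e^{-q_\omega(x)},\qquad x\in P,
\end{equation}
where $c$ is uniform for $\omega$ in a bounded set. If $\alpha(\omega)=-\infty$, then by Eaves' theorem $q_\omega$ tends to $-\infty$, at least linearly, along a half-line in $P$. So $L(\omega)=\infty$ by \eqref{eq_point}. If $\alpha(\omega)>-\infty$, then summing Proposition \ref{prop_main}(a) over dyadic shells shows that $L(\omega)<\infty$ if and only if $\alpha(\omega)>0$. As finite values of the index are integers, $\cD=\{\alpha\ge1\}$.

Suppose that $u'\Theta u>0$ for all non-zero $u\in\rec P$. Writing $P$ as the sum of a polytope and $\rec P$, we find that
\begin{equation}\label{eq_coercive}
q_\omega(x)\ge c\|x\|^2-C,\qquad x\in P,
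\end{equation}
so $\omega\in\cD$. This condition on $\Theta$ is open, so $\omega\in\Omega$. If instead $u'\Theta u<0$ for some $u\in\rec P$, then $\alpha(\omega)=-\infty$. Replacing $\Theta$ by $\Theta\pm\epsilon I_d$ now gives the stated descriptions of $\Omega$ and $\cl(\Omega)$. This proves Theorem \ref{thm_poly}(i).

Now let $P=\R^d_+$. By Eaves' theorem, $q_\omega$ is bounded below on $P$ if and only if $\Theta$ is copositive and $2x'\Theta u-\theta'u\ge0$ for all $x\in P$ and all zeros $u$. By \eqref{eq_zero}, this is equivalent to admissibility. The faces of $P$ are the sets $F_J=\{x\in\R^d_+:x_i=0\text{ for }i\notin J\}$. The function $u'\nabla q_\omega(x)=2x'\Theta u-\theta'u$ vanishes on $F_J$ if and only if $\theta'u=0$ and $(\Theta u)_i=0$ for $i\in J$. Thus $Z(F_J)=Z_J$, the two definitions of $\alpha$ and of $m$ coincide, and Theorem \ref{thm_space} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_tails}]
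We prove (i) and (ii) for an arbitrary polyhedron, writing $q=q_\omega$. Part (i) follows at once from Proposition \ref{prop_main}(a).

(ii) Put $\phi(R)=R^{-\alpha}(\log R)^{m-1}$. The cones $Z(F)$ are the same for $q$ and for $q/2$. Since $\alpha\ge1$, summation over dyadic shells gives
\begin{equation}\label{eq_tail}
\int_{P\cap\{\|x\|>R\}}e^{-q}\dd x\asymp\phi(R),\qquad\int_{P\cap\{\|x\|>R\}}e^{-q/2}\dd x\asymp\phi(R).
\end{equation}
This proves the assertion about moments. To obtain the limit, let $v(s,R)$ be the volume of $\{x\in P:\|x\|>R,\ q(x)\le s\}$. Then
\[
\frac1{\phi(R)}\int_{P\cap\{\|x\|>R\}}e^{-q}\dd x=\int_{\inf_Pq}^\infty e^{-s}\,\frac{v(s,R)}{\phi(R)}\dd s.
\]
By the second estimate in \eqref{eq_tail}, $v(s,R)/\phi(R)\le Ce^{s/2}$ for all $s$ and all $R\ge R_0$, with $C$ and $R_0$ independent of $s$.

Comte, Lion, and Rolin \cite{CLR} proved that the volumes of the members of a globally subanalytic family of sets, where finite, are polynomials in globally subanalytic functions of the parameter and in their logarithms. Our family is semialgebraic. So, for fixed $s$, the function $R\mapsto v(s,R)/\phi(R)$ is definable in the structure $\R_{\mathrm{an},\exp}$. That structure is o-minimal \cite{vdDM}, so the function is eventually monotone and has a limit as $R\to\infty$. By dominated convergence, the displayed integral has a finite limit, which is positive by \eqref{eq_tail}.

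(iii) Along a chain of flat faces with constant $\kappa$, the dimension of $F$ strictly decreases, so that of $Z(F)$ strictly increases. The last face of a chain of length $m$ therefore satisfies $\dim F\ge\dim Z(F)\ge m$. Hence $\alpha\le d-2m$.

Conversely, let $a,b\ge1$ be integers with $a+2b\le d$. Name the coordinates $y_1,\ldots,y_b,z_1,\ldots,z_{d-b}$, and consider the admissible parameter given by
\[
q=\sum_{j=1}^{d-b}z_j+\sum_{i=1}^by_i(z_1+\cdots+z_{a+i}).
\]
By \eqref{eq_ZJ}, $Z_J$ is generated by the coordinate vectors of those $y_i\in J$ for which $J$ contains none of $z_1,\ldots,z_{a+i}$. Let $J$ be flat and let $k$ be the largest such $i$. Then $\dim Z_J\le k$ and $d-|J|\ge a+k$. So $\kappa(J)\ge a$, with equality exactly when $J$ is the complement of $\{z_1,\ldots,z_{a+k}\}$. These $b$ complements form a chain, and hence $(\alpha,m)=(a,b)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_steep}}\label{sub_steep}

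We again allow $P$ to be an arbitrary polyhedron, so this proof also completes that of Theorem \ref{thm_poly}(ii). For $\omega\in\Omega$, put $\sigma(\omega)=\E_\omega\|X\|^2$. By \eqref{eq_grad},
\begin{equation}\label{eq_sigma}
d^{-1/2}\sigma(\omega)\le\|\nabla K(\omega)\|\le[\sigma(\omega)+\sigma(\omega)^2]^{1/2}.
\end{equation}
It therefore suffices to prove \eqref{eq_rates} for $\sigma(\omega_\epsilon)$, where $\omega_\epsilon=(1-\epsilon)\omega_0+\epsilon\omega_1$. Write $q_\epsilon=q_{\omega_\epsilon}$, and let $0<\epsilon\le\frac12$. By \eqref{eq_coercive}, $c\|x\|^2-C\le q_1(x)\le C\|x\|^2+C$ on $P$.

Suppose first that $\alpha>-\infty$, so that $q_0$ is bounded below on $P$. With $\rho=\epsilon^{-1/2}$, we have
\[
\tfrac12q_0(x)+c\|x\|^2/\rho^2-C\le q_\epsilon(x)\le q_0(x)+C\|x\|^2/\rho^2+C,\qquad x\in P.
\]
For $s\in\{0,2\}$, let $M_s=\int_P\|x\|^se^{-q_\epsilon}\dd x$. Then
\[
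c\int_{P\cap B(0,\rho)}\|x\|^se^{-q_0}\dd x\le M_s\le C\int_P\|x\|^se^{-q_0/2}e^{-c\|x\|^2/\rho^2}\dd x.
\]
Apply Proposition \ref{prop_main}(a) to $q_0$ and to $q_0/2$, which have the same index and multiplicity. If $\alpha=+\infty$, then $M_s\asymp1$. If $\alpha$ is finite, the shells outside $B(0,\rho)$ contribute to the upper bound at most
\[
C\sum_{i\ge0}(2^i\rho)^{s-\alpha}[\log(2^i\rho)]^{m-1}\exp(-c4^i)=O\big(\rho^{s-\alpha}(\log\rho)^{m-1}\big).
\]
Summing the shells inside $B(0,\rho)$ in both bounds, we conclude that
\[
M_s\asymp\begin{cases}\rho^{s-\alpha}(\log\rho)^{m-1},&\alpha<s,\\(\log\rho)^m,&\alpha=s,\\1,&\alpha>s.\end{cases}
\]
Since $\sigma(\omega_\epsilon)=M_2/M_0$, this gives the last five lines of \eqref{eq_rates}.

Suppose next that $\alpha=-\infty$. As $\omega_0\in\cl(\Omega)$, the quadratic part of $q_0$ is nonnegative on $\rec P$. Writing $P$ as the sum of a polytope and $\rec P$, we get $q_0(x)\ge-C(1+\|x\|)$ on $P$. Hence there are constants $c_1,C_1>0$ such that
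\begin{equation}\label{eq_lowq}
q_\epsilon(x)\ge c_1\epsilon\|x\|^2-C_1(1+\|x\|),\qquad x\in P.
\end{equation}
By Eaves' theorem, there is a half-line $\{x_*+tu:t\ge0\}\subseteq P$ on which $q_0=q_0(x_*)-bt$ with $b>0$. On this half-line, $q_\epsilon\le C-\frac12bt+C\epsilon t^2$. Taking $t=b/(4C\epsilon)$ and applying \eqref{eq_point}, we obtain $b_1>0$ such that $L(\omega_\epsilon)\ge e^{b_1/\epsilon}$ for all small $\epsilon$.

Let $\eta=b_1/(2C_1)$. By \eqref{eq_lowq}, the integral of $e^{-q_\epsilon}$ over $P\cap B(0,\eta/\epsilon)$ is $O(\epsilon^{-d}e^{b_1/(2\epsilon)})$, which is $o(L(\omega_\epsilon))$. Thus $\sigma(\omega_\epsilon)\ge c\epsilon^{-2}$. On the other hand, if $x\in P$ and $\|x\|\ge(C_1+1)/(c_1\epsilon)$, then \eqref{eq_lowq} gives $q_\epsilon(x)\ge\|x\|-C_1$. This region contributes a bounded amount to $\sigma(\omega_\epsilon)$, so $\sigma(\omega_\epsilon)\le C\epsilon^{-2}$. This completes the proof of \eqref{eq_rates}.

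If $\alpha\ge3$, then \eqref{eq_rates} shows that the family is not steep at $\omega_0$. For the converse we use the classical connection between steepness and the moments of the canonical statistic; cf.\ \cite[Chapter 3]{Brown}. If the family is not steep at $\omega_0$, then by \eqref{eq_sigma} there is a sequence $\omega^{(j)}\to\omega_0$ in $\Omega$ with $\sigma(\omega^{(j)})\le C_2$ for some $C_2$. By Markov's inequality,
\[
L(\omega^{(j)})\le2\int_{P\cap\{\|x\|^2\le2C_2\}}\exp(-q_{\omega^{(j)}})\dd x,
\]
and the right-hand side is bounded in $j$. Fatou's lemma now gives
\[
\int_P(1+\|x\|^2)e^{-q_0}\dd x\le\liminf_{j\to\infty}\,[1+\sigma(\omega^{(j)})]\,L(\omega^{(j)})<\infty.
\]
So $\omega_0\in\cD$, and $X$ has a finite second moment under $\omega_0$. By Theorem \ref{thm_tails}, $\alpha\ge3$. \qed

\subsection{Proofs for Section \ref{sec_mle}}\label{sub_mle}

Here $P=\R^d_+$. Put $T(x)=(x,-xx')$ and $\tau=(T_1,-T_2)$. Then $q_\omega(x)=-\langle\omega,T(x)\rangle$ and $\ell(\omega)=\langle\omega,\tau\rangle-K(\omega)$. We set $\ell=-\infty$ outside $\cD$. The function $\ell$ is upper semicontinuous by Fatou's lemma, and strictly concave on $\cD$ by H\"older's inequality.

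\begin{proof}[Proof of Theorem \ref{thm_mle}]
(i) Suppose that a non-constant affine function $f$ vanishes at all the observations. For $s>0$, the density proportional to $\exp(-\|x\|^2-sf(x)^2)$ has its parameter in $\cD_\cK$. Its normalizing integral tends to $0$ as $s\to\infty$, so $\ell$ is unbounded above.

Now suppose that the observations do not lie in a hyperplane. Let $\omega_1=(0,I_d)$. It is enough to show that the closed convex set $\{\omega\in\R^d\times\cK:\ell(\omega)\ge\ell(\omega_1)\}$ is bounded. If it is not, it contains a half-line $\{\omega_1+s\xi:s\ge0\}$ with $\xi\ne0$. Let $r=q_\xi-n^{-1}\sum_jq_\xi(x_j)$. Then
\[
\ell(\omega_1+s\xi)=-\tr T_2-\log\int_Pe^{-\|x\|^2-sr(x)}\dd x,
\]
and this is bounded below in $s$ only if $r\ge0$ on $P$. Since $\sum_jr(x_j)=0$, each $x_j$ is then an interior minimum of $r$. The affine map $\nabla r$ thus vanishes at all the observations, hence identically, which contradicts $\xi\ne0$. Uniqueness follows from strict concavity.

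(ii) Let $\omega,\omega_1\in\cD_\cK$ and $r=q_{\omega_1}-q_\omega$. For $0<s\le1$, we have $L(\omega+s(\omega_1-\omega))/L(\omega)=\E_\omega e^{-sr(X)}$. As $s\downarrow0$, the function $(e^{-sr}-1)/s$ decreases to $-r$, and it is integrable at $s=1$. By monotone convergence, the right derivative of $\ell$ at $\omega$ along this segment is
\[
\E_\omega r(X)-n^{-1}\sum_jr(x_j)\in(-\infty,\infty].
\]
By concavity, $\omega$ is the maximizer if and only if all these derivatives are nonpositive. The choice $\omega_1=(\theta,\Theta+I_d)$ shows that a maximizer satisfies
\begin{equation}\label{eq_second}
\E_\omega\|X\|^2\le\tr T_2,
\end{equation}
so it has $\alpha(\omega)\ge3$. When $\alpha(\omega)\ge3$, the condition for a maximum reads
\begin{equation}\label{eq_vi}
\langle\omega_1-\omega,\ \tau-\E_\omega T(X)\rangle\le0\qquad\text{for all }\omega_1\in\cD_\cK.
\end{equation}
The set $\cD_\cK$ is dense in $\R^d\times\cK$. So \eqref{eq_vi} holds if and only if $\E_\omega X=T_1$ and $\tr((\Theta_1-\Theta)N)\ge0$ for all $\Theta_1\in\cK$. As $\cK$ is a convex cone, this is equivalent to \eqref{eq_kkt}.
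\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_light}]
Let $U$ be the open set of samples with positive coordinates that do not lie in a hyperplane. Since $n>d$, it has probability one. The map from the sample to $\tau$ is a submersion on $U$. Indeed, if $\xi$ is orthogonal to the range of its differential, then $\nabla q_\xi(x_j)=0$ for all $j$, which forces $\xi=0$. Hence the image $\cT$ of $U$ is open, and the preimage in $U$ of a Lebesgue null set is null. By Theorem \ref{thm_mle}, the maximizer $\widehat\omega(\tau)$ on $\cD$ is defined for all $\tau\in\cT$. It suffices to show that $\alpha(\widehat\omega(\tau))=+\infty$ for almost every $\tau\in\cT$.

The point $\widehat\omega(\tau)$ is the unique subgradient at $\tau$ of the convex conjugate of $K$. So on $\cT$ the map $\widehat\omega$ is the gradient of a convex function, and it is continuous. By Mignot's theorem, a maximal monotone map is differentiable at almost every interior point of its domain; see \cite{Mignot} or \cite[Chapter 12]{RW}. Thus $\widehat\omega$ is differentiable almost everywhere on $\cT$.

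\medskip\noindent\emph{Step 1: A lower bound for the derivative.}
Let $\tau,\tilde\tau\in\cT$ have maximizers $\omega,\tilde\omega$, with densities $f,\tilde f$. Adding the two instances of \eqref{eq_vi}, we obtain
\[
\langle\omega-\tilde\omega,\tau-\tilde\tau\rangle\ge\langle\omega-\tilde\omega,\E_\omega T(X)-\E_{\tilde\omega}T(X)\rangle=\int_P(f-\tilde f)\log\frac f{\tilde f}\dd x\ge2\int_P\frac{(f-\tilde f)^2}{f+\tilde f}\dd x.
\]
The last step uses the fact that the logarithmic mean is at most the arithmetic mean. By \eqref{eq_kkt}, $T_1-\tilde T_1=\int_Px(f-\tilde f)\dd x$. The Cauchy--Schwarz inequality and \eqref{eq_second} then give
\[
\|T_1-\tilde T_1\|^2\le\tfrac12\tr(T_2+\tilde T_2)\,\langle\omega-\tilde\omega,\tau-\tilde\tau\rangle.
\]
Suppose that $\widehat\omega$ has derivative $A$ at $\tau$. Taking $\tilde\tau=\tau+s\xi$ and letting $s\to0$, we find that
\begin{equation}\label{eq_A}
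\|v\|^2\le(\tr T_2)\,\langle A\xi,\xi\rangle\qquad\text{for all }\xi=(v,W)\in\R^d\times\cS^{d\times d}.
\end{equation}

\medskip\noindent\emph{Step 2: Parameters of finite index lie on finitely many hypersurfaces.}
Let $\omega\in\cD$ have finite index. Among the zeros $u$ of $\Theta$ with $\theta'u=0$, choose one whose support $S$ is minimal. Fix $i\in S$, and let $J=S\setminus\{i\}$. We claim that the principal submatrix $\Theta_{JJ}$ is invertible.

If not, there is $w\ne0$ supported in $J$ with $\Theta_{JJ}w_J=0$. By \eqref{eq_zero}, $(u+sw)'\Theta(u+sw)=0$ for all real $s$. For small $|s|$, the vector $u+sw$ is a zero of $\Theta$, so admissibility forces $\theta'w=0$. Now move $s$ away from $0$ until a coordinate in $J$ first vanishes. The $i$th coordinate is unchanged, so we obtain a zero orthogonal to $\theta$ with smaller support. This contradiction proves the claim.

By \eqref{eq_zero}, $u_J=-u_i\Theta_{JJ}^{-1}\Theta_{Ji}$. The equation $\theta'u=0$ therefore becomes
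\[
\psi_{i,J}(\omega):=\theta_i-\theta_J'\Theta_{JJ}^{-1}\Theta_{Ji}=0,
\]
where the second term is absent if $J=\emptyset$. The function $\psi_{i,J}$ is smooth on the open set where $\Theta_{JJ}$ is invertible, and $\partial\psi_{i,J}/\partial\theta_i=1$.

\medskip\noindent\emph{Step 3: Conclusion.}
Suppose that, for some pair $(i,J)$, the Borel set of $\tau\in\cT$ at which $\psi_{i,J}\circ\widehat\omega$ is defined and equal to zero has positive measure. Choose a point $\tau$ of this set that is a point of density and at which $\widehat\omega$ has a derivative $A$. A function that is differentiable at a density point of its zero set has derivative zero there. So, with $\xi=\nabla\psi_{i,J}(\widehat\omega(\tau))$, the vector $\xi$ is orthogonal to the range of $A$. In particular $\langle A\xi,\xi\rangle=0$. But $\xi=(v,W)$ has $v_i=1$, contradicting \eqref{eq_A}. There are only finitely many pairs $(i,J)$, so the theorem follows from Step 2.
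\end{proof}

\subsection{Proof of Theorem \ref{thm_poly}(iii)}\label{sub_poly}

Suppose that $\rec P$ is a linear subspace, and let $\omega\notin\Omega$. By part (i), there is a non-zero $u\in\rec P$ with $u'\Theta u\le0$. If $q_\omega$ is bounded below on $P$, then it is concave and bounded below on each line $x+\R u\subseteq P$, and hence constant on it. So $u\in Z(P)$ and $\alpha(\omega)\le-1$. Otherwise $\alpha(\omega)=-\infty$. By parts (i) and (ii), the family is regular and steep.

Suppose that $\rec P$ is not a linear subspace. Write $P=\{x:a_i'x\ge b_i,\ i\in I\}$, and let $\Pi$ be the orthogonal projection onto $W=\{u:a_i'u=0\text{ for all }i\in I\}$. Define $\omega$ by
\[
q_\omega(x)=\|\Pi x\|^2+\sum_{i\in I}a_i'x.
\]
This function is bounded below on $P$. A non-zero $u\in\rec P$ either lies in $W$ or has $a_i'u>0$ for some $i$, so $q_\omega$ tends to $+\infty$ along every half-line in $P$. Hence no face is flat, and $\alpha(\omega)=+\infty$.

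Finally, choose $u\in\rec P\setminus W$. Then $u-\Pi u$ is a non-zero element of $\rec P$ at which the quadratic part of $q_\omega$ vanishes. Thus $\omega\in\cD\cap\partial\Omega$, so the family is not regular. By part (ii), it is not steep at $\omega$. \qed

\end{document}
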